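# Convergence and Divergence of Iterative PARFUM on General Spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The iterative PARFUM algorithm, which averages I-projections onto $M$ push forward constraints, is studied on an arbitrary measurable space. For $M=2$, whether or not the problem is feasible, the iterates are shown to converge in relative information exactly when the functional of the algorithm has a minimizer with finite information relative to the first iterate. The limit is then a minimizer. The same criterion is proved for feasible problems with any $M$. For infeasible problems it fails for every $M\ge3$: a countable example is constructed in which such a minimizer exists and the probability of a single point has no limit.

KEYWORDS

Probabilistic inversion, PARFUM, I-projection, infeasible constraints, EM algorithm.

## 1 Introduction

Probabilistic inversion seeks a distribution on the input of a model which gives prescribed distributions to its outputs. These prescriptions are often incompatible, so we need to know how an algorithm behaves when no solution exists.

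### 1.1 Measure theoretic formulation

Let $(X,\mathcal F,P_0)$ be a probability space and let $T_m:X\to Y_m$, $m=1,\dots,M$, be measurable maps into arbitrary measurable spaces. Write $P^m=P\circ T_m^{-1}$. We are given probability measures $\nu_m\ll P_0^m$ and weights $w_m>0$ with sum 1. With $I$ denoting relative information, put
$$F(P)=\sum_{m=1}^M w_mI(\nu_m|P^m).$$

**Definition 1** *A best fit is a minimizer of $F$ among the probability measures $P\ll P_0$. The problem is feasible if some $P\ll P_0$ has $P^m=\nu_m$ for all $m$.*

The best fits of a feasible problem are its solutions.

### 1.2 Iterative PARFUM

Re-weighting $P$ by $(d\nu_m/dP^m)\circ T_m$ fits the $m$-th constraint, and gives the I-projection onto it when $I(\nu_m|P^m)<\infty$. Iterative PARFUM averages these re-weightings:
$$dP_{k+1}=R_k\,dP_k,\qquad R_k=\sum_{m=1}^M w_m\frac{d\nu_m}{dP_k^m}\circ T_m. \tag{1}$$

Du, Kurowicka and Cooke [5, Theorem 1] proved, with equal weights, that $I(P_{k+1}|P_k)\to0$. They worked with finite tables, remarked that the proof extends to the continuous case, and left convergence of $P_k$ open.

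We say that $P_k$ *converges in information* if $I(P_\infty|P_k)\to0$ for some probability measure $P_\infty$. This implies convergence in total variation. We prove the following.

* If $M=2$, or if the problem is feasible, then $P_k$ converges in information if and only if some best fit $P_*$ has $I(P_*|P_1)<\infty$. The limit is a best fit.
* For every $M\ge3$ and all weights, there is an infeasible problem on a countable set which has such a best fit, and for which $P_k$ does not even converge pointwise.

### 1.3 Organization of the paper

Section 2 reviews earlier work. Section 3 contains the theorems, section 4 an example and section 5 the conclusions. The counterexample is built in the Appendix.

## 2 Existing convergence results

**Alternating minimization** Iteration (1) is an alternating minimization in the sense of Csiszár and Tusnády [4]. Their theory gives convergence of the values $F(P_k)$, and convergence of the iterates when $X$ is finite. For the finite case see also Matúš [10], and Vomlel [14] on inconsistent margins. These results need no feasibility, but the argument for the iterates relies on compactness of a finite simplex. For general push forward constraints, Shi and Estep [13] recently described the averaging scheme and noted that its convergence was not known.

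**The EM algorithm** Iteration (1) is also an EM algorithm for a positive linear equation. Resmerita, Engl and Iusem [11] study weak convergence of EM in infinite dimensions, for solvable equations under boundedness assumptions on the kernel. Push forward operators generally do not satisfy such assumptions.

**Iterative proportional fitting** IPF applies the projections cyclically. For feasible problems it converges on finite sets [3], and on more general spaces under further conditions [9, 12, 13]. For infeasible finite two-way tables its even and odd iterates converge separately [2, 6].

**Hilbert space methods** Two ideas used below have Hilbert space antecedents. Testing earlier steps against a later iterate with smaller residual follows the analysis of Landweber iteration by Hanke, Neubauer and Scherzer [7]. Producing divergence by many small moves with summable losses follows the examples of Baillon [1] and Hundal [8].

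## 3 Iterative PARFUM on a general space

### 3.1 Notation and simple facts

Functions on $Y_m$ are regarded as functions on $X$ through $T_m$. Let $S_m=\{d\nu_m/dP_0^m>0\}$ and $X_+=\bigcup_mT_m^{-1}S_m$. If $P\ll P_0$ and $\nu_m\ll P^m$, let $r_m(P)$ be the version of $d\nu_m/dP^m$ which vanishes off $S_m$. Put $R(P)=\sum_m w_mr_m(P)$ and $r_{m,k}=r_m(P_k)$.

Since $P_{k+1}^m\ge w_m\nu_m$, the iteration is well defined, and
$$w_mr_{m,k}\le1,\qquad R_k\le M,\qquad F(P_k)<\infty\qquad(k\ge1). \tag{2}$$
Each $P_k$, $k\ge1$, is equivalent to the restriction of $P_0$ to $X_+$.

We use the function $\varphi(u)=u-1-\ln u$, which satisfies
$$\varphi(u)\ge(\sqrt u-1)^2,\qquad u\le2+2\varphi(u).$$

The first two propositions are essentially known [4, 5]. Proofs are given for completeness.

**Proposition 1** *We have $F(P_{k+1})+I(P_{k+1}|P_k)\le F(P_k)$, and $F(P_k)\to\inf_{P\ll P_0}F(P)$.*

**Proof.** With $Q_m=r_{m,k}P_k$,
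$$F(P_k)=\sum_m w_mI(Q_m|P_k)=\sum_m w_mI(Q_m|P_{k+1})+I(P_{k+1}|P_k).$$
Since $I(Q_m|P_{k+1})\ge I(\nu_m|P_{k+1}^m)$, the first claim follows.

Let $A$ be a probability measure whose $P_1$-density is bounded away from $0$ and $\infty$. By (2), $A'=R(A)A$ has bounded $P_1$-density. Jensen's inequality gives
$$R(A)\ln\frac{R_k}{R(A)}\ge\sum_m w_mr_m(A)\ln\frac{r_{m,k}}{r_m(A)}.$$
Integrating against $A$ and using $I(A'|A)\ge0$, we get $\int\ln R_k\,dA'\ge F(P_k)-F(A)$. The partial sums of the left side over $k\ge1$ are at most $I(A'|P_1)<\infty$. Hence $\lim F(P_k)\le F(A)$.

Conditioning on $X_+$ does not increase $F$, so it suffices to compare with measures $P=fP_1$. Take $A$ proportional to $(\min(f,L)+\varepsilon)P_1$ and let $L\to\infty$. Monotone convergence gives $\lim F(P_k)\le F(P)+\ln(1+\varepsilon)$ for every $\varepsilon>0$. $\square$

Fix $P_*\ll P_0$ with $F(P_*)<\infty$, and put
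$$\kappa_m=w_mr_m(P_*),\qquad \rho=1-\sum_m\kappa_m .$$
For $P\ll P_0$ let $u_m(P)$ equal $dP^m/dP_*^m$ on $S_m$ and 1 elsewhere. For nonnegative or bounded $f$ on $Y_m$,
$$\int f\kappa_m\,dP=w_m\int f\,u_m(P)\,d\nu_m. \tag{3}$$
Write $u_{m,k}=u_m(P_k)$, so that $R_k=\sum_m\kappa_m/u_{m,k}$.

**Proposition 2** *$P_*$ is a best fit if and only if $\rho\ge0$ $P_0$-a.e. In that case, for all $P\ll P_0$,*
$$F(P)-F(P_*)=\sum_m w_m\int\varphi(u_m(P))\,d\nu_m+\int\rho\,dP. \tag{4}$$
*Moreover, with $\Delta_k=F(P_k)-F(P_*)$ and $L_k=\int\ln R_k\,dP_*$,*
$$I(P_*|P_k)=I(P_*|P_{k+1})+L_k,\qquad L_k\ge\Delta_k\qquad(k\ge0). \tag{5}$$

**Proof.** We have $F(P)-F(P_*)=-\sum_m w_m\int\ln u_m(P)\,d\nu_m$. If $\rho\ge0$, then (3) with $f=1$ turns this into (4), so $P_*$ is a best fit.

Conversely, let $P_*$ be a best fit. Comparison with $(1-\varepsilon)P_*+\varepsilon P$ gives
$$\sum_m w_m\int\varepsilon^{-1}\ln\big(1+\varepsilon(u_m(P)-1)\big)\,d\nu_m\le0.$$
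Let $\varepsilon\downarrow0$. Monotone convergence and (3) give $\int\rho\,dP\ge0$ for every $P\ll P_0$, so $\rho\ge0$ a.e.

By (4), $\rho=0$ $P_*$-a.e. Jensen's inequality then gives $\ln R_k\ge-\sum_m\kappa_m\ln u_{m,k}$ $P_*$-a.e., and integration gives $L_k\ge\Delta_k$. Since $\rho=1$ off $X_+$, we have $P_*\ll P_k$. The identity in (5) now follows from (1). $\square$

From now on $P_*$ is a best fit. By (4), every best fit $P$ has $u_m(P)=1$ a.e. and is concentrated on $\{\rho=0\}$.

**Proposition 3** *For $k\ge1$,*
$$\sum_m w_m\int\Big(u_{m,k}+\frac1{u_{m,k}}-2\Big)d\nu_m\le(M+1)L_k .$$

**Proof.** Put $V=\sum_m\kappa_mu_{m,k}$. The left side equals $\int(R_k+V-2)\,dP_*$, and $\int V\,dP_*\le1$ by (3).

We have $\varphi(x)\le\max(1,x)\,\varphi(1/x)$. Indeed, this is the inequality $1/x-x+2\ln x\ge0$ for $x\le1$, and $(x+1)\ln x\ge2(x-1)$ for $x\ge1$.

Now $V\ge1/R_k$ $P_*$-a.e. by Jensen's inequality, so
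$$\ln R_k+V-1\ge\varphi(1/R_k)\ge\varphi(R_k)/M.$$
Therefore
$$R_k+V-2=\varphi(R_k)+(\ln R_k+V-1)\le(M+1)(\ln R_k+V-1).$$
Integrate against $P_*$. $\square$

### 3.2 Convergence

**Theorem 1** *Let $P_*$ be a best fit with $I(P_*|P_1)<\infty$. Suppose that either*

*(a) $M=2$, or*

*(b) there is $c>0$ such that $d\nu_m/dP_*^m\ge c$ $\nu_m$-a.e. for every $m$.*

*Then $P_n$ converges in information to a best fit $P_\infty$, and for $n\ge1$*
$$I(P_\infty|P_n)\le(M+4)\sum_{k\ge n}L_k\le(M+4)\,I(P_*|P_n). \tag{6}$$

By (5), the finiteness hypothesis holds whenever $I(P_*|P_0)<\infty$.

**Proof.** By Propositions 1 and 2, $\Delta_k$ is nonincreasing and
$$\sum_{k\ge n}\Delta_k\le\sum_{k\ge n}L_k\le I(P_*|P_n)<\infty\qquad(n\ge1).$$
Write $p_k=dP_k/dP_1$ for $k\ge 1$.

*Step 1. Cutoffs.* We need $\delta\in(0,1/4)$ and functions $\psi_m:Y_m\to[0,1]$ such that, with $\psi=\min_m\psi_m$, the following hold almost everywhere:

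1. $\kappa_m\ge\delta$ wherever $\psi_m\kappa_m>0$;
2. $\psi_m-\psi\le\rho/\delta$;
3. $\sum_m\psi_m(\alpha_m-\kappa_m)\le3\rho$ for every probability vector $\alpha$.

In case (b) take $\psi_m=1$ and $\delta\le c\min_m w_m$.

In case (a) let $\delta\in(0,1/4)$ be arbitrary. Let $\theta$ be $0$ on $[0,\delta]\cup[1-\delta,1]$, $1$ on $[2\delta,1-2\delta]$, and linear in between. Put $\psi_m=\theta(\kappa_m)$. Property 1 is clear. Property 2 follows from
$$\theta(\kappa_2)=\theta(1-\kappa_2)=\theta(\kappa_1+\rho).$$
For property 3, suppose by symmetry that $\kappa_1\le\kappa_2$ at the point considered. Then $\kappa_1\le\kappa_2\le1-\kappa_1$, so $\psi_1\le\psi_2$, and
$$\sum_m\psi_m(\alpha_m-\kappa_m)=\psi_2\rho+(\psi_2-\psi_1)(\kappa_1-\alpha_1)\le\rho+\kappa_1(\psi_2-\psi_1).$$
The last term vanishes if $\kappa_1\ge2\delta$. Otherwise it is at most $2\delta\cdot\rho/\delta=2\rho$.

*Step 2. Approximate conservation of mass.* For $k\ge1$ take $\alpha_m=w_mr_{m,k-1}/R_{k-1}$. Then $\int\psi_m\alpha_m\,dP_k=w_m\int\psi_m\,d\nu_m$. Also $\int\rho\,dP_k\le\Delta_k$ by (4). Properties 3 and 2, together with (3), give
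$$\sum_m w_m\int\psi_m(1-u_{m,k})\,d\nu_m\le3\Delta_k, \tag{7}$$
$$\Big|\int\psi\,dP_k-\sum_m w_m\int\psi_m\,d\nu_m\Big|\le\Delta_k/\delta. \tag{8}$$

*Step 3. A Cauchy estimate.* For $u\ge\delta$ and $v>0$,
$$(1/u-1)v\le1-u+\frac6\delta\big(\varphi(u)+\varphi(v)\big). \tag{9}$$
To see this, put $a=|\sqrt u-1|$ and $b=|\sqrt v-1|$, and write
$$(1/u-1)v-(1-u)=(1-u)^2/u+(1/u-1)(v-1).$$
The first term is at most $4a^2/\delta$. Since $|1/u-1|\le\min(1,2a)/\delta$ and $|v-1|\le2b+b^2$, the second is at most $(4ab+b^2)/\delta$. This proves (9).

Let $1\le k\le N$. We have $\ln R_k\le R_k-1\le\sum_m\kappa_m(1/u_{m,k}-1)$, and each summand lies in $[-1,1]$ by (2). Property 2 and (3) yield
$$\int\psi\ln R_k\,dP_N\le\sum_m w_m\int\psi_m\Big(\frac1{u_{m,k}}-1\Big)u_{m,N}\,d\nu_m+\frac{M\Delta_N}\delta .$$
Where $\psi_m\kappa_m>0$, (2) and property 1 give $u_{m,k}\ge\kappa_m\ge\delta$. By (9), (7), (4) and $\Delta_N\le\Delta_k$, the right side is at most $C_\delta\Delta_k$, where $C_\delta=3+(12+M)/\delta$. Summing over $n\le k<N$,
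$$\int\psi\ln\frac{p_N}{p_n}\,dP_N\le C_\delta\sum_{k\ge n}\Delta_k. \tag{10}$$
Using (8) and $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, we obtain
$$\int\psi(\sqrt{p_N}-\sqrt{p_n})^2dP_1\le C_\delta\sum_{k\ge n}\Delta_k+2\Delta_n/\delta.$$
The right side tends to 0, so $\psi p_n$ converges in $L^1(P_1)$.

*Step 4. Removing the cutoff.* This is needed only in case (a). On $Z=\{\kappa_1\kappa_2=0\}$ one of the two terms of $R_k$ vanishes, so $R_k\le1$ by (2). Thus $p_k$ is nonincreasing on $Z$ and converges there in $L^1$.

Outside $Z$, $\psi<1$ implies $0<\kappa_1<2\delta$ or $0<\kappa_2<2\delta$, because $\kappa_1+\kappa_2\le1$. If $0<\kappa_1<2\delta$, then either $\rho>\delta$ or the point lies in $G_\delta=\{1-3\delta<\kappa_2<1\}$. On $G_\delta$ we have $\kappa_2>1/4$. Hence
$$P_k(0<\kappa_1<2\delta)\le\frac{\Delta_k}\delta+4w_2\int_{G_\delta}u_{2,k}\,d\nu_2\le\frac{\Delta_k}\delta+8\nu_2(G_\delta)+8\Delta_k .$$
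As $\delta\downarrow0$, the sets $G_\delta$ decrease to the empty set. The same argument applies with the indices exchanged, so
$$\lim_{\delta\to0}\limsup_{k\to\infty}\int_{X\setminus Z}(1-\psi)\,dP_k=0.$$

In both cases, therefore, $p_n$ converges in $L^1(P_1)$ to a density $p_\infty$. By lower semicontinuity of relative information, $P_\infty=p_\infty P_1$ is a best fit.

*Step 5. Convergence in information.* Apply Fatou's lemma to (10) along an a.e. convergent subsequence, using $p_N\ln(p_N/p_n)\ge-p_n$. This gives
$$\int\psi\ln\frac{p_\infty}{p_n}\,dP_\infty\le C_\delta\sum_{k\ge n}\Delta_k. \tag{11}$$
Under $P_\infty$ we have $\rho=0$, and so $\psi=\psi_m$. Also $u_m(P_\infty)=1$. Since $1/u-1=(u+1/u-2)+(1-u)$, Proposition 3 and (7) give
$$\int\psi\ln R_k\,dP_\infty\le\sum_m w_m\int\psi_m\Big(\frac1{u_{m,k}}-1\Big)d\nu_m\le(M+4)L_k .$$
Sum over $n\le k<N$, add (11) with $N$ in place of $n$, and let $N\to\infty$. We find
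$$\int\psi\ln\frac{p_\infty}{p_n}\,dP_\infty\le(M+4)\sum_{k\ge n}L_k ,$$
and this bound does not involve $\delta$.

In case (b) this is (6). In case (a) let $\delta\to0$. Then $\psi$ tends to the indicator of $X\setminus Z$, the negative part of $\ln(p_\infty/p_n)$ is $P_\infty$-integrable, and $p_\infty\le p_n$ on $Z$. Fatou's lemma gives (6). The middle term of (6) tends to 0. $\square$

**Theorem 2** *Suppose that $M=2$ or that the problem is feasible. Then $P_n$ converges in information if and only if some best fit $P_*$ has $I(P_*|P_1)<\infty$. The limit is a best fit, and hence a solution if the problem is feasible.*

**Proof.** A best fit of a feasible problem satisfies (b) with $c=1$. Sufficiency therefore follows from Theorem 1.

Conversely, let $I(P_\infty|P_n)\to0$. Then $P_\infty\ll P_0$, and $P_\infty$ is a best fit by Proposition 1 and lower semicontinuity. By (2), $I(P_\infty|P_1)\le I(P_\infty|P_n)+(n-1)\ln M$, which is finite for large $n$. $\square$

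### 3.3 More than two infeasible constraints

The cutoff in case (a) works because $\kappa_1$ determines $\kappa_2$ on $\{\rho=0\}$. With three constraints this is no longer so, and convergence itself can fail.

**Theorem 3** *For every $M\ge3$ and all weights $w_m>0$ with sum 1, there is a problem on a countable set $X$ which has a best fit $P_*$ with $I(P_*|P_0)<\infty$, and a point $x_0$ for which $P_n(\{x_0\})$ does not converge.*

**Proof.** See the Appendix.

By Theorem 2, such a problem is infeasible.

## 4 Example

Let $X=\{(x,y,z_1,z_2)\in(0,1)^4:y\le x\}$, $T_1=(x,z_1)$, $T_2=(y,z_2)$ and $w_1=w_2=1/2$. Let $\nu_1$ and $\nu_2$ have densities $2(1-x)$ and $2y$. Let $U$ be the uniform distribution on $\{x=y\}$. Take for $P_0$ an equal mixture of the uniform distribution on $X$ and any distribution whose $U$-density is bounded away from zero.

For $P_*=U$ we find $\kappa_1=1-x$, $\kappa_2=y$ and $\rho=x-y\ge0$. So $U$ is a best fit, and the problem is infeasible since $F(U)=\ln2-1/2>0$.

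There are many other best fits, since $(z_1,z_2)$ may be given any absolutely continuous copula depending measurably on $x$. Condition (b) fails. Theorem 1(a) nevertheless shows that the iterates converge in information to a single best fit.

## 5 Conclusions

For two push forward constraints, and for any finite number of feasible ones, we have a necessary and sufficient condition for iterative PARFUM to converge in information. It involves no topology and no bounds on densities. For three or more infeasible constraints the condition is not sufficient, but it becomes so under assumption (b) of Theorem 1.

We have not characterized convergence in total variation when every best fit has infinite information. Nor have we treated general convex constraint sets on infinite spaces.

## Appendix

We prove Theorem 3. We first construct an iteration with three maps on unnormalized measures, and adjust $M$ and the weights at the end.

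The plan is as follows. The best fits include a segment of measures $q^t$. At time $N_j$ the iterate is close to some $q^{t_j}$, but at three points of level $j$ it is so small that they carry relative information of order one. The constraints take effect one after another. Each passes this information to the next level with loss $O(j^{-2})$, and in doing so moves $t_j$ slightly.

### Construction

A small absolute constant $h\in(0,1)$ is fixed below, and a large integer $J$ is chosen last. All constants in $O(\cdot)$ are absolute. In particular they do not depend on $J$ or on the parameters $\beta_j$ introduced below. Put
$$\omega_j=2^{-100j^2},\qquad\sigma_j=2^{-j},\qquad\varepsilon_j=2^{-j/2},$$
$$N_J=0,\qquad N_j=2^{100(j^2+j)}\quad(j>J).$$
For $j>J$ we have $N_j\omega_j=2^{100j}$ and $N_j\omega_{j+1}=2^{-100(j+1)}$. Let
$$\lambda_j=2^{-j}\Big\lfloor\frac{2^j\sin\ln(j/J)}{100}\Big\rfloor\quad(j\ge J),\qquad c_j=\lambda_j-\lambda_{j-1}\quad(j>J).$$
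Then $\lambda_J=0$, $|\lambda_j|\le1/50$, $c_j\in2^{-j}\mathbb Z$ and $c_j=O(1/j)$. Both $1/100$ and $-1/100$ are limit points of $\lambda_j$.

**Variables and points** We use variables $\tau_j$ $(j\ge1)$ and $b_j,s_j$ $(j\ge J)$. They have *level* $j$ and *sizes*
$$d(\tau_j)=4^{-j},\qquad d(b_j)=2^{-j-1},\qquad d(s_j)=2^{-j}.$$
Consider the linear forms
$$A_j=\tau_{j-1}-\tau_j\quad(j\ge2),\qquad B_J=-b_J-s_J,$$
$$B_j=b_{j-1}-b_j-s_j-c_j\tau_j\quad(j>J).$$
A variable $v$ with coefficient $c$ in a form of index $j$ receives $|c|2^{-j}/d(v)$ *copies* in that form. This number is an integer. In total $s_j$ has one copy, $b_j$ has three, and $\tau_j$ has $O(2^j)$. Each copy $o$ consists of two points, $o^+$ and $o^-$. Let $x_0$ be the plus point of the only copy of $\tau_1$.

**Maps** We define $T_1,T_2,T_3$ by listing their fibres, and give each fibre $y$ a weight $\kappa(y)$. Fibres of different maps count as different even if they are equal as sets.

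* $T_3$: A form of index $j$ gives two fibres of weight $\omega_j$. One contains $o^+$ for its copies with positive coefficient and $o^-$ for those with negative coefficient. The other contains the remaining points of these copies.
* $T_1$: A copy $o$ of a $\tau$ or $b$ variable in a form of index $j$ gives the fibre $\{o^+,o^-\}$, of weight $1/2-\omega_j$. The copy of $s_j$ gives the fibres $\{o^+\}$ and $\{o^-\}$, each of weight $\omega_{j+2}$. We call this $\{o^+\}$ the *floor* $f_j$.
* $T_2$: Order the copies of each $\tau$ or $b$ variable cyclically. A copy $o$ and its successor $\tilde o$ give the fibre $\{o^+,\tilde o^-\}$, of weight $1/2$. The copy of $s_j$ gives $\{o^+,o^-\}$, of weight $1-\omega_j-\omega_{j+2}$.

A fibre of weight $\omega_j$ is called *weak of rank $j$*. There are at most six of each rank. To each weak fibre of rank $j$ other than a floor we add a new *ballast point*. For each of the other two maps this point is a fibre by itself, of weight $(1-\omega_j)/2$.

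Fibres which are not weak are *strong*, and have weight at least $1/4$. All fibres are finite. At every point the three weights sum to 1.

**Targets** An assignment $z$ of values in $[0,1]$ to the variables defines a measure $[z]$. For each copy $o$ of $v$ it has
$$[z](o^+)=d(v)z(v),\qquad[z](o^-)=d(v)(1-z(v)),$$
and it gives mass $2^{-j}$ to ballast points of rank $j$. These measures have the following properties.

* They agree on strong fibres and have the same total mass $\Lambda=O(1)$. Level $j$ has mass $O(2^{-j})$.
* A weak fibre of rank $j$ other than a floor has mass in $[2^{-j},5\cdot2^{-j}]$.
* Each fibre of a form of index $j$ has mass equal to a constant plus or minus $2^{-j}$ times the value of the form.

Take parameters $\beta_J=1/2$ and $\beta_j\in[1/4,3/4]$ for $j>J$. For $t\in[1/4,3/4]$ let $q^t=[z^t]$, where
$$z^t(\tau_j)=t,\qquad z^t(s_j)=\sigma_j,\qquad z^t(b_j)=\beta_j(t):=\beta_j-\lambda_j(t-\tfrac12).$$
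The values of the forms at $z^t$ do not depend on $t$. Hence neither does the mass $q(y):=q^t(y)$ of any fibre. Put
$$\eta(y)=\kappa(y)q(y),\qquad D(t,t')=I(q^t|q^{t'}).$$
Here $I(a|p)=\sum_x(a\ln(a/p)-a+p)$. The function $D$ is continuous and $D(t,t')=O((t-t')^2)$. Note that $\eta(f_j)=4^{-j}\omega_{j+2}$.

**Iteration** Let
$$p_{k+1}(x)=p_k(x)R_k(x),\qquad R_k(x)=\sum_{y\ni x}\frac{\kappa(y)}{u_k(y)},\qquad u_k(y)=\frac{p_k(y)}{q(y)}, \tag{12}$$
and define
$$t_j=4p_{N_j}(x_0),\qquad H_j=-d(b_j)\sum_{o\text{ copy of }b_j}\ln p_{N_j}(o^+).$$
The start is $p_0=[z]$, where $z=1/2$ at every variable except
$$z(b_J)=2^{J+1}\exp(-2^{J+1}h/3).$$
Thus $t_J=1/2$ and $H_J=h$. We have $I(q^t|p_0)=O(1)$. For large $J$ we also have $z(b_J)<1/2$ and $I(q^{1/2}|p_0)=h/2+O(J2^{-J})\le h$.

Let $\Lambda_m$ be the sum of $\eta$ over the fibres of $T_m$. After division by $\Lambda$, (12) is iteration (1) with weights $\Lambda_m/\Lambda$ and targets $\eta/\Lambda_m$. Each $q^t/\Lambda$ has $\rho=0$ and is a best fit. Put
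$$\Delta_k=\sum_y\eta(y)\varphi(u_k(y)).$$
By Propositions 1 and 2, $\Delta_k$ and $I(q^t|p_k)$ are nonincreasing, and $\Delta_k\le1/k$. Pinsker's inequality gives
$$(z(\tau_1)-t_j)^2\le8\Lambda\,I([z]\,|\,p_{N_j}). \tag{13}$$
Fix $h$ so small that (13), applied to $q^{1/2}$, forces $t_j\in[1/4,3/4]$ for all $j$.

We record four facts.

* (F1) $\sum_y\eta(y)(u_k(y)-1)=0$, since $p_k$ has mass $\Lambda$.
* (F2) $p_k(y)\ge\eta(y)$, by (12) for $k\ge1$ and by inspection for $k=0$. In particular, a ballast point of rank $j$ has mass at least $2^{-j}/4$. Hence $u_k(y)\ge1/20$ unless $y$ is a floor. Also $|\ln u_k(y)|=O(j^2)$ on all weak fibres of rank $j$.
* (F3) For $k\ge1$ and any set $E$ of points, $p_k(E)\le\sum_{y\cap E\ne\emptyset}\eta(y)$, by (12).
* (F4) $\ln R_k(x)\ge-\sum_{y\ni x}\kappa(y)\ln u_k(y)$, by Jensen's inequality.

**Choice of the parameters** Since fibres are finite, each $t_j$ is a continuous function of finitely many $\beta_i$. Consider the map of $[1/4,3/4]^{\mathbb N}$ into itself which replaces each $\beta_j$, $j>J$, by the point of $[1/4,3/4]$ nearest to
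$$\beta_{j-1}+c_j(t_j-\tfrac12)-2\sigma_j. \tag{14}$$
It is continuous in the product topology. By the Schauder–Tychonoff theorem it has a fixed point, which we use from now on.

Call $j>J$ *regular* if $\beta_j$ equals (14), and call $J$ regular as well. For regular $j>J$,
$$\beta_{j-1}(t)-\beta_j(t)=2\sigma_j+c_j(t-t_j). \tag{15}$$

### Three estimates

**Proposition 4** *Let $j$ be regular and $t\in[1/4,3/4]$. Let $z$ agree with $z^t$ at all $\tau_i$ and at all variables of level at most $j-2$. Then*
$$I([z]\,|\,p_{N_j})=D(t,t_j)+z(b_j)H_j+O(\varepsilon_j).$$

**Proof.** For $j=J$, the $\tau$ points and ballast points contribute equally to both sides. The plus points of $b_J$ contribute $z(b_J)H_J+O(J2^{-J})$ to the left side. All other contributions total $O(2^{-J})$.

Let $j>J$ and write $p=p_{N_j}$. Levels $i\ge j-1$ contribute $O(2^{-j})$ to $D(t,t_j)$.

Since $\eta(y)\varphi(p(y)/q(y))\ge\kappa(y)(\sqrt{p(y)}-\sqrt{q(y)})^2$ and $\Delta_{N_j}\le1/N_j$, we have
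$$p(y)=q(y)+O(2^{-50j})$$
on strong fibres and on weak fibres of rank at most $j$.

For $v$ of level at most $j$, choose a copy $o$ and put $z'(v)=p(o^+)/d(v)\ge0$. Going round the cycle of copies, every plus point of $v$ has mass $d(v)(z'(v)+O(2^{-47j}))$, and every minus point has mass $d(v)(1-z'(v)+O(2^{-47j}))$. So the forms of index at most $j$ take their target values at $z'$ up to $O(2^{-47j})$. The floors give $z'(s_i)=\sigma_i+O(2^{-49j})$ for $J\le i\le j-2$. Adding the forms, with $\zeta=2^{-40j}$, we obtain $z'(\tau_i)=t_j+O(\zeta)$ for $i\le j$, and
$$z'(b_i)=\beta_i(t_j)-\sum_{l=J}^i(z'(s_l)-\sigma_l)+O(\zeta)\qquad(J\le i\le j). \tag{16}$$

*Levels at most $j-2$.* Here, and at ballast points of rank at most $j$, we have $p=q^{t_j}(1+O(2^j\zeta))$. These points contribute equally to both sides, up to $O(\varepsilon_j)$.

*Levels $j-1$ and $j$.* By (16), $z'\le4/5$ at $b_{j-1},b_j,s_{j-1},s_j$. So all minus points and all $\tau$ points of these levels have mass at least $d(v)/10$. The plus points of $s_{j-1}$ and $s_j$ have masses at least $\eta(f_{j-1})$ and $\eta(f_j)$, by (F2). By (15) and (16),
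$$z'(b_{j-1})=z'(b_j)+z'(s_j)+\sigma_j+O(\zeta)\ge\sigma_j/2.$$
Thus $|\ln p|=O(j^2)$ on these levels, except possibly at the plus points of $b_j$. The two levels contribute $z(b_j)H_j+O(j^22^{-j})$ to the left side.

*Levels $i>j$.* Let $E$ be the set of points of a variable $v$ of level $i$. Multiply (F4) by $p_0(x)=d(v)/2$ and sum over $E$. The weak fibres meeting $E$ have ranks between $i$ and $i+2$, and contribute $O(i^2\omega_i)$. The strong fibres meeting $E$ lie in $E$ and have $p_0(y)=q(y)$. They contribute 0 if $k=0$. For $k\ge1$ they contribute
$$-\sum_{\text{strong }y\subset E}\eta(y)\ln u_k(y)\ge\sum_{\text{strong }y\subset E}\eta(y)-p_k(E)\ge-O(\omega_i),$$
by (F3).

Sum over $k<N_j$ and use $N_j\omega_i\le2^{-100i}$. We get $\sum_Ed(v)\ln p\ge-O(i2^{-i})$. Since $p\le\Lambda$, it follows that $\sum_Ed(v)|\ln p|=O(i2^{-i})$. Also $p(E)=O(2^{-i})$ by (F3). Hence $E$ contributes $O(i2^{-i})$ to the left side.

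Finally, a ballast point of rank $i>j$ contributes $O(2^{-i})$, by (F2) and (F3). Summing over $i$ completes the proof. $\square$

Taking $z=z^{1/2}$ shows that $H_j=O(1)$ for regular $j$. Put
$$e_j=\sum_{N_j\le k<N_{j+1}}\Delta_k.$$

**Proposition 5** *If $j$ and $j+1$ are regular, then $e_j+(t_{j+1}-t_j)^2=O(j^{-2})$.*

**Proof.** By (15),
$$\gamma:=\beta_j(t_j)-\beta_{j+1}(t_j)=2\sigma_{j+1}+c_{j+1}(t_j-t_{j+1}).$$
Let $a=[z]$, where $z$ equals $z^{t_j}$ except that
$$z(b_j)=\max(\gamma,0),\qquad z(b_{j+1})=\max(-\gamma,0),$$
$$z(s_j)=\sigma_j+\beta_j(t_j)-z(b_j).$$
These values lie in $[0,1]$ for large $J$, and leave $B_j$ and $B_{j+1}$ unchanged. So $a(y)=q(y)$ except on four weak fibres of rank $j+2$. By (F4), (F1) and (F2),
$$\sum_xa(x)\ln R_k(x)\ge-\sum_y\kappa(y)a(y)\ln u_k(y)=\Delta_k+O(j^2\omega_{j+2}).$$
Sum over $N_j\le k<N_{j+1}$ and apply Proposition 4:
$$e_j+I(a|p_{N_{j+1}})\le I(a|p_{N_j})+O(\varepsilon_j)=O\big(|t_{j+1}-t_j|/j+\varepsilon_j\big).$$
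By (13), $I(a|p_{N_{j+1}})\ge(t_{j+1}-t_j)^2/(8\Lambda)$. Hence $|t_{j+1}-t_j|=O(1/j)$, and then $e_j=O(j^{-2})$. $\square$

**Proposition 6** *For $j\ge J$ and $t\in[1/4,3/4]$,*
$$0\le I(q^t|p_{N_j})-I(q^t|p_{N_{j+1}})=O(e_j+\varepsilon_j).$$

**Proof.** The difference is nonnegative by (5). It equals the sum of $\sum_xq^t\ln R_k$ over $N_j\le k<N_{j+1}$.

For $l\ge J$ let $g_l=[z]$, where $z$ equals $z^t$ except that
$$z(s_i)=0,\qquad z(b_i)=\beta_i(t)+\sum_{r=l}^i\sigma_r\qquad(i\ge l).$$
No form changes its value. So $g_l(y)=q(y)$ except on the two $T_1$-fibres of each $s_i$, $i\ge l$. There the floor loses all its mass $4^{-i}$ to the other fibre.

We first compare $g_l$ with $q^t$. Uniformly in $k$ we have $\sum_xq^t|\ln p_k|=O(1)$, because $I(q^t|p_k)$, $\sum_x q^t|\ln q^t|$ and $\Lambda$ are all $O(1)$. Off the floors, $|g_l-q^t|=O(2^{-l})q^t$. On $f_i$, $|\ln p_k|=O(i^2)$. Hence $\sum_x|g_l-q^t||\ln p_k|=O(2^{-l})$. Telescoping over any finite interval of times gives
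$$\sum_k\sum_xq^t\ln R_k=\sum_k\sum_xg_l\ln R_k+O(2^{-l}). \tag{17}$$

Next, by $\ln R\le R-1$ and (F1),
$$\sum_xg_l\ln R_k\le\sum_y\Big[\kappa(y)g_l(y)\Big(\frac1{u_k(y)}-1\Big)+\eta(y)(u_k(y)-1)\Big].$$
Write $u=u_k(y)$. There are three kinds of terms.

* If $g_l(y)=q(y)$, the term is $\eta(y)(u-1)^2/u$. This is $O(\eta(y)\varphi(u))$ provided $u\ge1/20$.
* The second $T_1$-fibre of $s_i$, $i\ge l$, gives the same expression plus $O(\eta(f_i))$.
* The floor $f_i$, $i\ge l$, gives $\eta(f_i)(u-1)\le\eta(f_i)(1+2\varphi(u))$.

By (F2), $u\ge1/20$ can fail only on floors. It holds on $f_i$ if $\Delta_k\le\varphi(1/2)\eta(f_i)$. Therefore, whenever this last inequality holds for all $J\le i<l$,
$$\sum_xg_l\ln R_k\le O\big(\Delta_k+\eta(f_l)\big). \tag{18}$$

Let $j>J$. For $k\ge N_j$ the required inequality holds for all $i\le j-2$, since $\Delta_k\le1/N_j$. As $\Delta_k$ is nonincreasing, $[N_j,N_{j+1})$ splits into two intervals, either of which may be empty.

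On the first, $\Delta_k>\varphi(1/2)\eta(f_{j-1})$. Use (17) and (18) with $l=j-1$, noting that $\eta(f_{j-1})=O(\Delta_k)$.

On the second, $\Delta_k\le\varphi(1/2)\eta(f_{j-1})$. Use them with $l=j$, noting that $N_{j+1}\eta(f_j)=O(\varepsilon_j)$.

The total is $O(e_j+\varepsilon_j)$. For $j=J$, use $l=J$ throughout. $\square$

### Proof of Theorem 3

*Step 1. A conservation law.* Suppose that $J,\dots,n$ are regular. For $J\le j<n$ and $t\in[1/4,3/4]$, Propositions 4–6 give
$$D(t,t_j)+\beta_j(t)H_j=D(t,t_{j+1})+\beta_{j+1}(t)H_{j+1}+O(j^{-2}). \tag{19}$$
Put $t=t_j$. By Proposition 5 and (15), both $D(t_j,t_{j+1})$ and $\beta_j(t_j)-\beta_{j+1}(t_j)$ are $O(j^{-2})$. Since $\beta_j(t_j)\ge1/5$, it follows that $H_{j+1}-H_j=O(j^{-2})$. Hence $H_n=h+O(1/J)$.

Summing (19) for fixed $t$ now gives
$$D(t,t_n)+h\beta_n(t)=D(t,\tfrac12)+\frac h2+O(1/J). \tag{20}$$

*Step 2. Every index is regular.* In (20), the choice $t=1/2$ gives $\beta_n\le1/2+O(1/J)$. The choice $t=t_n$ gives $\beta_n(t_n)\ge1/2-O(1/J)$. Since $|\beta_n(t_n)-\beta_n|\le1/200$, we have $|\beta_n-1/2|\le1/100$ once $J$ exceeds an absolute constant.

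For $j=n+1$, the number (14) is $\beta_n+O(1/J)$, so it lies in $[1/4,3/4]$. Thus $n+1$ is regular. By induction, (20) holds for all $n\ge J$.

*Step 3. Divergence.* The function $\Gamma(t')=D(3/4,t')-D(1/4,t')$ is continuous. Subtracting (20) at $t=1/4$ from (20) at $t=3/4$, we obtain
$$\Gamma(t_n)=\Gamma(\tfrac12)+\frac h2\lambda_n+O(1/J).$$
Choose $J$ so large that the error term is below $h/1000$ in absolute value. Since $\lambda_n$ has the limit points $\pm1/100$, $\Gamma(t_n)$ does not converge. Hence neither does $t_n=4p_{N_n}(x_0)$.

*Step 4. Prescribed weights.* Let $M=3$, and choose $\Lambda'$ with $\Lambda'w_m>\Lambda_m$ for each $m$. Add one point which is a fibre by itself for all three maps. Give its $T_m$-fibre the value $\eta=\Lambda'w_m-\Lambda_m$, and give the point mass $\Lambda'-\Lambda$ in both $p_0$ and $q^{1/2}$. Put
$$\nu_m=\frac{\eta}{\Lambda'w_m}\ \text{ on the fibres of }T_m,\qquad P_0=\frac{p_0}{\Lambda'},\qquad P_*=\frac{q^{1/2}}{\Lambda'}.$$
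Iteration (1) leaves the mass of the new point fixed, and $P_k=p_k/\Lambda'$ elsewhere. We have $\rho=0$, so $P_*$ is a best fit, and $I(P_*|P_0)<\infty$. By Step 3, $P_k(\{x_0\})$ does not converge.

For $M>3$, apply this construction to the weights $w_1$, $w_2$, $1-w_1-w_2$, and take $(T_m,\nu_m)=(T_3,\nu_3)$ for $m>3$. Neither the iteration nor $F$ changes. $\square$
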